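# A Short Proof of the Limit Theorem for the Rank Correlation of Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does the rank correlation of smoothed regression data converge? Why is its limit too close to zero when a regression function has a flat stretch? Heckman and Zamar found this limit for continuous, piecewise monotone functions evaluated on a regular grid. Their smoothers are local, pointwise consistent, free of ties, and symmetric on flat stretches. This note gives a short proof of their theorem, treating the one-sample and two-sample problems together. The statistic is written as an integral of products of signs. One lemma finds the limiting mean of a single sign, and bounded convergence does the rest. In the one-sample problem the known function is also taken to be continuous and piecewise monotone, as it tacitly is in the original proof. A supplementary result describes what happens when it is arbitrary.

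**Keywords:** rank correlation, nonparametric regression, consistency, ties, bounded convergence

## 1 Introduction

Two curves can rise and fall together and still be far apart in $L_2$ distance. A growth curve and its logarithm, for instance, have their peaks and troughs at the same ages. What they share is the ordering of their values, so it is natural to compare them by ranks.

Heckman and Zamar (1999, 2000) defined a rank correlation $\rho$ between two functions for this purpose. They estimated it by smoothing the data and ranking the fitted values on a grid. Their main theorem states that, under conditions A1–A6 of the Appendix, the estimate converges in probability to $\rho$ times an explicit factor. The factor equals one when the estimated functions have no flat stretches.

The only earlier proof known to me is theirs, and all comparisons here are with the 1999 report. That proof works with the ranks themselves and rests on four lemmas. These establish spacing bounds for the grid, uniform convergence of the discretized rank function, Riemann integrability of the limiting rank function, a bound on covariances of estimated ranks, and a uniform limit for their expectations. The mean and variance of the statistic are then treated separately. The two-sample proof is omitted.

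None of these lemmas is needed if one works with the comparisons from which ranks are built. For almost every fixed pair of points, the expected sign of the fitted difference tends to the sign of the true difference. Comparisons made at distinct fixed points are eventually independent. Since signs are bounded, these pointwise facts already give convergence in mean square. There is no uniform estimate to prove and no counting of dependent terms.

The ingredients are classical. Writing Spearman's coefficient through signs at three points goes back to Hoeffding (1948); see also Kruskal (1958) and, for ties, Nešlehová (2007). The independence of terms built from disjoint observations is also the basis of Hoeffding's variance calculation for U-statistics. Pohle, Wermuth and Weiß (2025) record the identities in Theorem 1 below and use them to study independent and stationary samples. Xie and Zhu (2026) express moments of the rank correlation of two Brownian paths as integrals of expected products of signs, the same kind of expansion as (9) below. In fixed-design regression, Arias-Castro and Zheng (2020) find the limit of a statistic based on ranks of the raw data, using empirical distribution functions and Riemann sums. The contribution here is the short argument for smoothed data, flat stretches included.

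Section 2 expresses $\rho$ through signs, and Section 3 describes the estimate. The limit theorems are stated in Section 4 and proved in the Appendix. Theorems 1–4 are numbered to match their counterparts in the report. The whole proof of the main result consists of Theorem 1, Lemma 1, and the argument following that lemma.

## 2 Rank and Rank Correlation in Terms of Signs

Let $\mu$ be a probability measure on $[0,1]$, and let $x$ and $y$ be measurable. The rank function of $x$ is

$$r^{x,\mu}(s)=\mu\{t:x(t)<x(s)\}+\tfrac12\,\mu\{t:x(t)=x(s)\}.$$

The rank correlation $\rho_\mu(x,y)$ is the ordinary correlation of $r^{x,\mu}(S)$ and $r^{y,\mu}(S)$, where $S\sim\mu$.

Put $\sigma_x(s,t)=\operatorname{sgn}(x(s)-x(t))$, with $\operatorname{sgn}0=0$. Directly from the definition,

$$2r^{x,\mu}(s)-1=\int\sigma_x(s,t)\,d\mu(t).\tag{1}$$

Writing $\mu^k$ for the $k$-fold product measure, define

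$$C_\mu(x,y)=3\int\sigma_x(s,t)\,\sigma_y(s,u)\,d\mu^3(s,t,u),$$

$$\tau_\mu(x)=\mu^3\{(s,t,u):x(s)=x(t)=x(u)\}.$$

Thus $\tau_\mu(x)$ is the probability of a three-way tie. It is less than one unless $x$ is almost everywhere constant.

**Theorem 1** *The rank functions of $x$ and $y$ have mean $1/2$ and covariance $C_\mu(x,y)/12$, and $C_\mu(x,x)=1-\tau_\mu(x)$. Hence, if neither function is almost everywhere constant,*

$$\rho_\mu(x,y)\,\sqrt{1-\tau_\mu(x)}\,\sqrt{1-\tau_\mu(y)}=C_\mu(x,y).\tag{2}$$

**Proof.** Since $\sigma_x$ is antisymmetric, (1) integrates to zero, which gives the mean. Multiplying (1) by its counterpart for $y$ and integrating gives the covariance. Next, for real $a,b,c$,

$$\operatorname{sgn}(a-b)\operatorname{sgn}(a-c)+\operatorname{sgn}(b-a)\operatorname{sgn}(b-c)+\operatorname{sgn}(c-a)\operatorname{sgn}(c-b)=1-I\{a=b=c\}.$$

Indeed, up to order the terms are $1,-1,1$ if the numbers are distinct, $0,0,1$ if exactly two agree, and $0,0,0$ otherwise. Substitute $x(s),x(t),x(u)$ and integrate. Each term on the left contributes $C_\mu(x,x)/3$. ∎

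The next result explains why $\rho$ measures shape. It is not used later. The proof is Heckman and Zamar's Cauchy–Schwarz argument, with one observation about null sets that removes their side conditions on $x$, $y$ and $\mu$.

**Theorem 2** *Suppose that neither $x$ nor $y$ is almost everywhere constant. Then $\rho_\mu(x,y)=1$ if and only if $x=g\circ y$ on some set $A$ with $\mu(A)=1$, where $g$ is strictly increasing on $y(A)$. In that case the two rank functions agree on $A$.*

**Proof.** Such a $g$ exists exactly when $\sigma_x=\sigma_y$ on $A\times A$. If it does, the rank functions agree on $A$ by (1), and $\rho_\mu(x,y)=1$.

For the converse, fix a rational $q$ and discard those sets $\{w:v\le x(w)<q\}$, $v<q$, that are null. They are nested, so their union is a union of countably many of them and is null. Do this for every rational $q$. If $s$ remains and $x(s)<x(t)$, choose a rational $q$ between the two values. Then

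$$r^{x,\mu}(t)-r^{x,\mu}(s)\ge\tfrac12\,\mu\{w:x(s)\le x(w)<q\}>0.$$

So, off a null set, $x$ and its rank function order points in the same way. The same is true of $y$. If $\rho_\mu(x,y)=1$, equality in the Cauchy–Schwarz inequality makes one rank function a strictly increasing affine function of the other almost everywhere. Therefore $\sigma_x=\sigma_y$ on $A\times A$ for some $A$ of measure one. ∎

## 3 Estimation of ρ

In the one-sample problem $x$ is known, and the data are

$$Y_i=y(d_i)+\eta_i,\qquad i=1,\dots,n_y,$$

with fixed design points $d_i$ and independent, identically distributed errors of mean zero. In the two-sample problem $x$ is unknown too, and there is a second sample of the same kind,

$$X_i=x(c_i)+\epsilon_i,\qquad i=1,\dots,n_x,$$

independent of the first. Smoothing the samples gives estimates $\hat y$ and $\hat x$. In the one-sample problem, set $\hat x=x$.

Let $\mu_n$ be the uniform distribution on a grid $z_1^n<\dots<z_n^n$. In both problems the estimate of $\rho_\mu(x,y)$ is

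$$\hat\rho=\rho_{\mu_n}(\hat x,\hat y).$$

The samples and smoothers depend on $n$, and all limits are taken as $n\to\infty$.

## 4 Asymptotic Results

From now on, neither $x$ nor $y$ is almost everywhere constant, so that $\rho_\mu(x,y)$ is defined. Conditions A1–A6 are those of Heckman and Zamar and are listed in the Appendix.

**Theorem 3** *In the one-sample problem, assume A1–A6, with A6 holding for $x$ as well as $y$. Then*

$$\hat\rho\to\rho_\mu(x,y)\sqrt{1-\tau_\mu(y)}\quad\text{in probability.}\tag{3}$$

**Theorem 4** *In the two-sample problem, assume A1–A6 for both $(x,\hat x)$ and $(y,\hat y)$. Then*

$$\hat\rho\to\rho_\mu(x,y)\sqrt{1-\tau_\mu(x)}\,\sqrt{1-\tau_\mu(y)}\quad\text{in probability.}\tag{4}$$

**Comments.**

1. Equation (2) explains the square roots. The proof shows that $C_\mu(x,y)$ is estimated consistently whether or not there are flat stretches. The tie correction is not, because the fitted values have no ties. If the estimated functions have no flat stretches, their $\tau$'s vanish and $\hat\rho$ is consistent.

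2. As in the report, A5 may be replaced by the condition A5\* that every level set is null.

3. The report does not list A6 for the known function $x$ in its Theorem 3. Its proof, however, applies its Lemmas 3 and 4 to $x$, and both assume A6. Some condition on $x$ is necessary. Let $\mu$ be Lebesgue measure and $y(t)=t$, and let $x(t)$ equal $t$ at irrational points and $-t$ at rational points. Then $\rho_\mu(x,y)=1$. But the grid sees only the function $-t$, so $\hat\rho\to-1$.

The following supplement shows that a failure of the grid to represent $x$ is the only obstacle.

**Proposition 1** *In the one-sample problem, assume A1–A6 for $(y,\hat y)$. Assume of $x$ only that it is nonconstant on the grid for all large $n$, so that $\hat\rho$ is defined. Then*

$$\hat\rho-\rho_{\mu_n}(x,y)\sqrt{1-\tau_\mu(y)}\to0\quad\text{in probability.}$$

*In particular, (3) holds if and only if the nonrandom sequence $\rho_{\mu_n}(x,y)$ tends to $\rho_\mu(x,y)$.*

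## 5 Conclusions

Each assumption on the smoother has one job. Consistency settles comparisons between unequal values of the regression function, and symmetry settles comparisons between equal values. Locality makes the comparisons average out, and the absence of ties fixes the denominator.

The argument gives no rate of convergence. It therefore does not supply the null distribution that a test of $\rho=1$ would require.

## 6 Appendix

The conditions are stated for $y$ and $\hat y$. Those for $x$ and $\hat x$ are analogous, with a bandwidth $h_x$.

**A1.** The measure $\mu$ has a continuous, strictly positive density on $[0,1]$, and $\mu[0,z_i^n]=i/n$.

**A2.** The fitted values on the grid have a continuous joint distribution. As in the report, this is taken to mean in particular that they are almost surely distinct, which is all that is used.

**A3.** For a nonrandom sequence $h_y\to0$, each $\hat y(s)$ is a function of the observations $Y_i$ with $|d_i-s|\le h_y$.

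**A4.** For some positive sequence $\Delta_n\to0$, $\ \max_k P\{|\hat y(z_k^n)-y(z_k^n)|>\Delta_n\}\to0$.

**A5.** If $y$ takes one common value at all design points within $h_y$ of $s$ or of $t$, then $\hat y(s)-\hat y(t)$ is symmetrically distributed about zero. (The report also requires unbiasedness at such points. That is not needed.)

**A6.** The function $y$ is continuous, and $[0,1]$ splits into finitely many intervals, called pieces, on each of which $y$ is strictly monotone or constant.

The alternative to A5 is

**A5\*.** Every level set of $y$ has $\mu$-measure zero.

For $s\in[0,1]$, let $s_n$ be the smallest gridpoint that is at least $s$. Define $t_n$ and $u_n$ likewise. By A1, the points rounded to any one gridpoint have measure $1/n$, so rounding carries $\mu$ to $\mu_n$. Thus, for any functions $f$ and $g$,

$$C_{\mu_n}(f,g)=3\int\sigma_f(s_n,t_n)\,\sigma_g(s_n,u_n)\,d\mu^3(s,t,u).\tag{5}$$

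Also $s_n\to s$, because $\mu[s,s_n]\le1/n$ and the density is positive.

**Lemma 1** *For $\mu^2$-almost every $(s,t)$, conditions A1 and A6 imply*

$$\sigma_y(s_n,t_n)\to\sigma_y(s,t),\tag{6}$$

*and conditions A1–A6 imply*

$$E\,\sigma_{\hat y}(s_n,t_n)\to\sigma_y(s,t).\tag{7}$$

**Proof.** Suppose first that $y(s)\ne y(t)$. By continuity, $y(s_n)-y(t_n)$ tends to the nonzero number $y(s)-y(t)$. By A4, $\hat y(s_n)-\hat y(t_n)$ has the same limit in probability. Both claims follow, since signs are bounded.

Now consider pairs with $y(s)=y(t)$. For fixed $s$, all but finitely many such $t$ are interior to a constant piece, because a strictly monotone piece contains at most one of them. The same holds with $s$ and $t$ interchanged. By Fubini's theorem, we may therefore discard a null set of pairs and assume that both points are interior to constant pieces.

For large $n$, the function $y$ then equals $y(s)$ at every point within $h_y$ of $s_n$ or $t_n$. Hence $\sigma_y(s_n,t_n)=0$ and, by A5, $E\,\sigma_{\hat y}(s_n,t_n)=0$. Both agree with $\sigma_y(s,t)=0$. (Under A5\*, the pairs with $y(s)=y(t)$ form a null set, and this case can be ignored.) ∎

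**Proof of Theorems 3 and 4.** The main step is to show that, in both problems,

$$C_{\mu_n}(\hat x,\hat y)\to C_\mu(x,y)\quad\text{in mean square.}\tag{8}$$

For a triple $p=(s,t,u)$, put

$$D_n(p)=\sigma_{\hat x}(s_n,t_n)\,\sigma_{\hat y}(s_n,u_n)-\sigma_x(s,t)\,\sigma_y(s,u).$$

Then $|D_n|\le2$. By (5) and Fubini's theorem,

$$E\big[C_{\mu_n}(\hat x,\hat y)-C_\mu(x,y)\big]^2=9\iint E\big[D_n(p)D_n(q)\big]\,d\mu^3(p)\,d\mu^3(q).\tag{9}$$

Since $\hat x$ and $\hat y$ are independent, Lemma 1 gives $ED_n(p)\to0$ for almost every $p$. Here (7) is used for an estimated function and (6) for a known one.

For almost every $(p,q)$, the six coordinates are distinct. Fix such a pair. The rounded points converge to these coordinates and the bandwidths tend to zero. So, by A3, $D_n(p)$ and $D_n(q)$ depend on disjoint sets of observations for all large $n$, and then

$$E\big[D_n(p)D_n(q)\big]=ED_n(p)\;ED_n(q).$$

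The integrand in (9) therefore tends to zero almost everywhere, and bounded convergence proves (8).

It remains to normalize. By A2, $\tau_{\mu_n}(\hat y)=n^{-2}$ almost surely. In the two-sample problem the same holds for $\hat x$, so (2) and (8) give

$$\hat\rho=\frac{C_{\mu_n}(\hat x,\hat y)}{1-n^{-2}}\to C_\mu(x,y)\quad\text{in probability.}$$

By (2), this is (4).

In the one-sample problem, (5), (6) and bounded convergence give $C_{\mu_n}(x,x)\to C_\mu(x,x)$. By Theorem 1, this says that

$$\tau_{\mu_n}(x)\to\tau_\mu(x)<1.\tag{10}$$

Hence

$$\hat\rho=\frac{C_{\mu_n}(x,\hat y)}{\sqrt{1-\tau_{\mu_n}(x)}\,\sqrt{1-n^{-2}}}\to\frac{C_\mu(x,y)}{\sqrt{1-\tau_\mu(x)}}\quad\text{in probability.}$$

By (2), this is (3). ∎

**Proof of Proposition 1.** Put

$$g_n(s)=\frac{2r^{x,\mu_n}(s_n)-1}{\sqrt{1-\tau_{\mu_n}(x)}},\qquad B_n(s,u)=\sigma_{\hat y}(s_n,u_n)-\sigma_y(s_n,u_n).$$

Theorem 1 gives $\int g_n^2\,d\mu=1/3$. Since $y$ satisfies A6, (10) holds with $y$ in place of $x$. By (1), (2) and (5), for large $n$,

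$$\hat\rho\,\sqrt{1-n^{-2}}-\rho_{\mu_n}(x,y)\sqrt{1-\tau_{\mu_n}(y)}=3\int g_n(s)\,B_n(s,u)\,d\mu^2(s,u).$$

Expand the mean square of the right side as in (9). By the Cauchy–Schwarz inequality, it is at most

$$3\left(\int\Big(E\big[B_n(s,u)B_n(s',u')\big]\Big)^2\,d\mu^4(s,u,s',u')\right)^{1/2}.$$

By Lemma 1, $EB_n\to0$ almost everywhere. By A3, the two factors are eventually independent whenever the four coordinates are distinct. The bound therefore tends to zero by bounded convergence. The result follows because $\tau_{\mu_n}(y)\to\tau_\mu(y)<1$ and correlations are bounded. ∎
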